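# The Cache Does the Exploring: What Count-Based Caching and Recommendation Learn

Claude

*Autonomous unpublished manuscript*

**Abstract.** A base station can learn how recommendations shape demand by counting requests and optimizing against either the empirical frequencies (`Point estimation`) or a Dirichlet sample drawn from the raw counts (`Bayesian estimation`). Neither rule has a prior, a bonus or forced exploration, and both fail in ordinary bandit problems. We ask how much exploration the cache itself supplies. For a cache of size $c$ and one recommendation per slot, `Point estimation` loses a worst-case long-run hit rate of $(0.185\ldots+o(1))/\sqrt{c\ln c}$. `Bayesian estimation` loses nothing and attains the optimal logarithmic regret, whereas adding the usual uniform prior can increase its regret exponentially. For $r\ge2$ recommendations, both rules have linear regret. The loss of the first is of order $\sqrt{r/c}$ for large caches. The loss of the second, for fixed $r$ and a natural tie-breaking rule, is $c^{-\Theta(c)}$.

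## I. Introduction

Recommendations can steer users towards the files stored at a small base station (sBS). Krishnendu, Bharath and Bhatia [1] model this effect by an unknown Probability Transition Matrix (PTM) and study two estimators of it. They report approximate regrets of $\mathcal O(T^{2/3}\sqrt{\log T})$ for `Point estimation`, when a genie supplies exploratory data, and $\mathcal O(\sqrt T)$ for `Bayesian estimation`. The latter rate rests on a numerical fit of a data-dependent term. A different model of recommendation-aided caching is treated with combinatorial bandit methods in [2].

Without the genie, the first method is the greedy algorithm. The second is the Bayesian bootstrap, because its Dirichlet parameters are raw counts. The bandit literature suggests that neither should work. Greedy has linear regret outside specially structured problems [3], [4], although it benefits from diverse contexts [5] or very many arms [6]. The bootstrap fails without artificial data [7], [8]. The optimal Dirichlet samplers of [9]–[11] therefore use a prior or an exploration bonus.

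Caching differs in one respect: the cache is fitted to the same data that score the recommendations. A recommendation that has rarely been tried looks perfect, since every file it has led to fits in the cache. This is the optimizer's curse [12], and here it acts as optimism. We determine how far it can replace deliberate exploration.

- With one recommendation, the raw-count sampler is asymptotically optimal and has a finite-time bound independent of the number of requestable files. To our knowledge, this is the first asymptotic optimality result for the unmodified Bayesian bootstrap in a bandit problem. On some instances its regret is $\mathcal O(\ln^2T)$ at a horizon where the uniform-prior sampler of [9], [11] has regret $T^{1-o(1)}$.
- With two or more recommendations, it has linear worst-case regret for every cache size. The $\sqrt T$ rate thus fails in the model of Section II. We find the order of the exponent in the long-run loss.
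- For `Point estimation` without a genie, we find the order of the long-run loss for every list length, and its exact leading constant for one recommendation.

*Notation:* $[F]=\{1,\dots,F\}$, $p(S)=\sum_{i\in S}p(i)$, and $\delta_i$ is the point mass at $i$. The Bernoulli relative entropy is $\mathrm{kl}(a,b)$. The letter $C$ denotes absolute constants that may change between occurrences.

## II. System Model and Problem Statement

One sBS serves a catalog of $F$ files, of which $K\le F$ may be recommended. In [1], $K=F$. Column $p_j$ of the PTM $\mathbf P$ is the distribution of a request made in response to recommendation $j$.

In slot $t$, the sBS caches a set $S_t$ of $c$ files and recommends a list $R_t\subseteq[K]$ of $r$ items. For each $j\in R_t$, it observes $N$ independent requests drawn from $p_j$, whether cached or not. The objective is
$$W(S,R)=\sum_{j\in R}p_j(S).$$
This is the bilinear objective of [1] at the vertices of its constraint set. Let $(S^*,R^*)$ be a maximizer, with value $W^*$.

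Each request is counted for the recommendation that produced it. This is the reading of [1] under which its frequency estimator is unbiased, as asserted there. For $r=1$ there is nothing to attribute.

**Definition 1 (Regret and long-run loss).** Let
$$\mathrm{Reg}_T=\sum_{t=1}^T\big(W^*-W(S_t,R_t)\big),\qquad \ell(\mathbf P)=\limsup_{T\to\infty}\frac{\mathbb E\,\mathrm{Reg}_T}{rT}.$$
For given $c,r,N$, the worst-case loss $L$ is the supremum of $\ell(\mathbf P)$ over $F$, $K$ and $\mathbf P$.

Both methods first recommend every item exactly once, using $\lceil K/r\rceil$ slots. Afterwards, let $n_j$ be the number of samples of column $j$ and $\hat p_j$ their empirical distribution.

- `Point estimation` maximizes $\sum_{j\in R}\hat p_j(S)$.
- `Bayesian estimation` draws independent $\tilde p_j\sim\mathrm{Dirichlet}(n_j\hat p_j)$ in each slot and maximizes $\sum_{j\in R}\tilde p_j(S)$. A file with count zero receives mass zero.

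Their worst-case losses are $L_{\rm P}$ and $L_{\rm B}$. As in [1], maximization is exact. Unless stated otherwise, all results hold for every tie-breaking rule, which may be randomized and depend on the history. We ask when these losses vanish, and how they scale with $c$ when they do not.

## III. Joint Caching and Recommendation with a Single Recommendation

Write $V(p)=\max_{|S|=c}p(S)$, $V_j=V(p_j)$, $V^*=\max_jV_j$ and $\Delta_j=V^*-V_j$.

### A. Point Estimation

We begin with a bound valid for all $r$. Draw each column's infinite request sequence in advance, and let $\hat p_{j,n}$ be the empirical distribution of its first $n$ entries. The largest amount by which the optimal list can ever be underrated is
$$D=\sup_{(n_j)\in\{N,2N,\dots\}^{R^*}}\Big(W^*-\max_S\sum_{j\in R^*}\hat p_{j,n_j}(S)\Big)_+ .$$

**Theorem III.1.** For every $r$, `Point estimation` satisfies
$$\mathbb E\,\mathrm{Reg}_T\le 2K+C\sqrt{crKT/N}+T\,\mathbb ED .$$

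*Proof:* See Appendix A.

**Theorem III.2.** Let $r=1$ and $c\ge2$. Then $\mathbb ED\le C/\sqrt{c\ln c}$ for every PTM. For fixed $N$,
$$\lim_{c\to\infty}\sqrt{c\ln c}\;L_{\rm P}=\beta\sqrt{8/27}=0.185\ldots,$$
where $\beta=\max_{x>0}x\Pr\{|\xi|\ge x\}$ and $\xi$ is standard normal. The limit is unchanged if only PTMs with $K=F$ are allowed.

*Proof:* See Appendix B.

**Remark:** The logarithm comes from coupon collecting. Until nearly all popular files have been seen, their unused cache positions absorb unlucky requests. As a result, the regret is $\mathcal O(K+\sqrt{cKT/N})$ for all $T\le Kc^2\ln c/N$, without a genie.

### B. Bayesian Estimation

**Theorem III.3.** Let $r=1$. For every PTM and $T\ge2$, `Bayesian estimation` satisfies
$$\mathbb E\,\mathrm{Reg}_T\le CK+C\sqrt{KT(c+\ln T)/N}.$$
Moreover,
$$\lim_{T\to\infty}\frac{\mathbb E\,\mathrm{Reg}_T}{\ln T}=\frac1N\sum_{j:\Delta_j>0}\frac{\Delta_j}{\mathrm{kl}(V_j,V^*)} .$$
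No policy whose regret is $o(T^a)$ for every $a>0$ and every PTM has a smaller lower limit.

*Proof:* See Appendix C.

In an ordinary bandit, the bootstrap can permanently abandon an arm with no observed successes. Here, caching any observed file creates a success, which plays the role of a prior count. Supplying prior counts for all files can do great harm.

**Theorem III.4.** Let $c=r=N=1$, $K=F$, $p_1=\delta_1$, and $p_j=\frac34\delta_1+\frac14\delta_2$ for $j\ge2$. Let $T=\lfloor e^{F/20}\rfloor$ and $F\to\infty$. Then `Bayesian estimation` has expected regret $\mathcal O(\ln^2T)$. If one is added to every Dirichlet parameter, the expected regret becomes $T^{1-o(1)}$.

*Proof:* See Appendix D.

**Remark:** Exponential regret under uniform priors is known for combinatorial bandits with large actions [13]. Here a single item is recommended, and the cause is the size of the catalog.

## IV. Joint Caching and Recommendation with Multiple Recommendations

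For $r\ge2$, a rarely tried item shares the cache with well-known items. Its requests can be cached only by evicting useful files.

### A. Point Estimation

**Theorem IV.1.** Let $r\ge2$ and $m=\max\{N,\lfloor c/r\rfloor\}$. Then $\mathbb ED\le r/\sqrt m$ for every PTM, and
$$\frac1{C\sqrt m}\le L_{\rm P}\le\frac1{\sqrt m}.$$

*Proof:* See Appendix E.

**Remark:** The cache is worth about $c/r$ initial samples per item, and the logarithmic gain of Theorem III.2 disappears. The lower bound uses a PTM with $K<F$.

### B. Bayesian Estimation

The *least-sampled-first* rule breaks ties by choosing the $r$ columns with the fewest samples, ordered by index when equal, whenever that list belongs to a maximizer.

**Theorem IV.2.** Let $r\ge2$ and $\theta=\min\{1,(r-1)/c\}$.

(a) We have $L_{\rm B}\le\frac14\theta^{\,n_*+1}$. Here $n_*=N$ for an arbitrary tie-breaking rule, and $n_*=N\max\{1,\lfloor c/(rN)\rfloor\}$ for least-sampled-first.

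(b) For every $K\ge r+1$ and $F\ge\max\{K,c+2\}$, there is a PTM on which every tie-breaking rule has
$$\ell(\mathbf P)\ge(cK)^{-C(cK+N)}>0 .$$

In particular, for fixed $r\ge2$ and $N$, least-sampled-first has $L_{\rm B}=c^{-\Theta(c)}$, and no rule improves the order of the exponent.

*Proof:* See Appendix F.

**Remark:** Part (b) includes square PTMs, while the matching exponent uses $K=r+1$. Part (a) concerns the limit only and gives no convergence rate. For $c=100$, $r=5$ and $N=1$, it bounds the loss of least-sampled-first by $2\cdot10^{-30}$.

## V. Conclusion

Fitting the cache to the observed requests is a source of exploration. It makes the raw-count Dirichlet sampler learn every PTM exactly when one item is recommended, and the sampler is then asymptotically optimal. In the other cases it leaves a positive loss, which decays polynomially in the cache size for `Point estimation` and can decay superexponentially for `Bayesian estimation`. Finite-time rates for the latter with $r\ge2$, and the effect of pooling several sBSs, remain open.

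## Appendix A: Standard Facts and Proof of Theorem III.1

Sample means are reverse martingales, so Doob's inequalities control their suprema over $n\ge n_0$. We also use
$$\mathrm{kl}(a,b)\ge2(a-b)^2,\qquad \mathrm{kl}(a,b)\ge\frac{(a-b)^2}{2\max\{a,b\}}.$$

If $k$ of a column's $n$ requests lie in $S$, then $\tilde p(S)$ has the law of $B_k\sim\mathrm{Beta}(k,n-k)$, where $B_0=0$ and $B_n=1$. For $0<k<n$ and $0<x<1$, the following hold.

- **(B1)** $\Pr\{B_k\le x\}=\Pr\{\mathrm{Bin}(n-1,x)\ge k\}$.
- **(B2)** $\Pr\{B_k\ge x\}\le e^{-n\,\mathrm{kl}(k/n,x)}$ for $x\ge k/n$, and likewise for the lower tail. This is the Chernoff bound for the Gamma representation.
- **(B3)** $\Pr\{B_k\ge k/n\}\ge1/e$. This is Grünbaum's inequality for log-concave densities.
- **(B4)** For $k<k'<n$, the ratio $\Pr\{B_k\ge x\}/\Pr\{B_{k'}\ge x\}$ is nonincreasing in $x$, and $\Pr\{B_{k'}\le x\}/\Pr\{B_k\le x\}$ is nondecreasing. Both follow from the monotone likelihood ratio.

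We now prove the theorem. Bounding greedy through the lowest estimate of the optimum follows [6], [14]. If $rT<K$, the claim is trivial. Otherwise, initialization costs at most $2K$. In each later slot, the chosen pair has empirical value at least $W^*-D$, so its regret is at most
$$D+\sqrt c\sum_{j\in R_t}\|\hat p_j-p_j\|_2 .$$

Put $e_{j,s}=\|\hat p_{j,sN}-p_j\|_2$. Expanding moments gives $\mathbb Ee_{j,s}^2\le1/(sN)$ and $\mathbb Ee_{j,s}^4\le C/(sN)^2$. Let $s_0=\lceil rT/K\rceil$ and $a=(s_0N)^{-1/2}$. For $s>s_0$, use $e_{j,s}\le a+e_{j,s}^4/a^3$.

Each pair $(j,s)$ occurs at most once, and at most $rT$ pairs occur. The expected sum of the errors is therefore at most
$$rTa+K\sum_{s\le s_0}(sN)^{-1/2}+K\sum_{s>s_0}\frac{C}{a^3s^2N^2}\le C\sqrt{rKT/N}.\qquad\blacksquare$$

## Appendix B: Proof of Theorem III.2

Let column 1 be optimal and write $V=V^*$. Among its first $n$ requests, let $H_n$ count those in $S^*$, and let $Z_n$ count the files of $S^*$ not yet seen. Replacing unseen files by missed ones gives
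$$nV(\hat p_{1,n})\ge\min\{n,H_n+Z_n\}.\tag{1}$$

*Bound on $D$.* Fix $0<\gamma<1/2$ and let $n_0=\lfloor\gamma c\ln c/V\rfloor$. By Jensen's inequality,
$$\mathbb EZ_{n_0}\ge c(1-V/c)^{n_0}\ge c^{1-\gamma}/2 .$$
The indicators of unseen files are negatively correlated, so $\mathrm{Var}\,Z_{n_0}\le\mathbb EZ_{n_0}$. Hence $\Pr\{Z_{n_0}<c^{1-\gamma}/4\}\le8c^{\gamma-1}$. The maximal Chernoff bound gives
$$\Pr\Big\{\max_{n\le n_0}(nV-H_n)\ge\tfrac14c^{1-\gamma}\Big\}\le\exp\Big(-\frac{c^{1-2\gamma}}{32\gamma\ln c}\Big).$$

By (1), outside an event of probability $\mathcal O_\gamma(c^{\gamma-1})=o((c\ln c)^{-1/2})$, column 1 is not underrated at any $n\le n_0$. Then
$$D\le D':=\sup_{n>n_0}(V-H_n/n).$$
Doob's inequality gives
$$\mathbb ED'^2\le\frac{4V^2(1-V)}{\gamma c\ln c}.\tag{2}$$
Taking $\gamma=1/4$ proves $\mathbb ED\le C/\sqrt{c\ln c}$.

*Upper limit.* Let $m_j=\inf_sV(\hat p_{j,sN})$, so $m_j\le V_j$ almost surely. If $m_j<m_i$ for some $i$, column $j$ is recommended only finitely often. For a column recommended infinitely often, the regret per recommendation tends to $\Delta_j$.

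Assume $K\ge2$, since otherwise the loss is zero. Let $J$ maximize $m_j$ over $j\ne1$, with ties resolved towards the largest gap. If some $j\ne1$ is recommended infinitely often, then $\Delta_j\le\Delta_J$ and $m_1\le m_J\le V_J$, so $D\ge\Delta_J$. Since $J$ is independent of $D$, the reverse Fatou lemma yields
$$\ell(\mathbf P)\le\mathbb E\big[\Delta_J\mathbf 1\{D\ge\Delta_J\}\big]\le\sup_{0<x\le1}x\Pr\{D\ge x\}.\tag{3}$$

Take any sequence of instances with $c\to\infty$, and pass to a subsequence on which $V\to v$. Then
$$\sqrt{c\ln c}\,D'\ \Rightarrow\ \sqrt{v^2(1-v)/\gamma}\;|\xi| .$$
For $v\in\{0,1\}$, this follows from (2). Otherwise, apply Donsker's theorem on $[n_0,An_0]$, apply Doob's inequality beyond $An_0$, and let $A\to\infty$. For Brownian motion $w$, time inversion shows that $\sup_{u\ge1}w(u)/u$ has the law of $|\xi|$.

The bound (2) controls large values of $x\sqrt{c\ln c}$ in (3). Since $v^2(1-v)\le4/27$, the upper limit is at most $\beta\sqrt{4/(27\gamma)}$. Let $\gamma\uparrow1/2$.

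*Lower limit.* Fix $\gamma>1/2$, $x,\delta>0$ and $A>1$. Set
$$V=\tfrac23,\qquad n_1=\lceil\gamma c\ln c/V\rceil,\qquad\Delta=x\sqrt{V(1-V)/n_1}.$$
Column 1 spreads mass $V$ uniformly on $[c]$, and every other column spreads mass $V-\Delta$ there. The remaining mass is uniform outside $[c]$.

For each large $c$, take $K=F$ so large that every other column has gap $\Delta$ and the following events have probability at least $1-1/c$.

- Some other column's frequency of $[c]$ exceeds $V-(1+\delta)\Delta$ forever. Each column does so independently, with a positive probability that does not depend on $F$.
- No file outside $[c]$ repeats among the first $An_1$ requests of column 1.

On the second event, $nV(\hat p_{1,n})\le H_n+Z_{n_1}$ for $n_1\le n\le An_1$. Also $\mathbb EZ_{n_1}\le c^{1-\gamma}=o(\sqrt{n_1})$. By Donsker's theorem along multiples of $N$, column 1 is abandoned with probability at least
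$$\Pr\Big\{\max_{1\le u\le A}w(u)/u>(1+\delta)x\Big\}-o(1).$$
Abandonment costs at least $\Delta$ per slot. Let $A\to\infty$, $\delta\downarrow0$ and $\gamma\downarrow1/2$, and optimize $x$. ∎

## Appendix C: Proof of Theorem III.3

Let column 1 be optimal, and let $T_j$ count the recommendations of $j$. If $j_t$ is recommended in slot $t$, then
$$\mathrm{Reg}_T=\sum_j\Delta_jT_j+\sum_t\big(V_{j_t}-p_{j_t}(S_t)\big).\tag{4}$$

*Step 1: the optimal column recovers.* Put $V=V^*$ and $y=V-\epsilon$, where $0<\epsilon\le V/3$. Let $M$ count the slots after initialization in which every sampled value $V(\tilde p_j)$ is at most $y$. We show that
$$\mathbb EM\le\frac{C\ln T}{N\epsilon^2}\qquad\text{and}\qquad\sup_T\mathbb EM<\infty.\tag{5}$$
If $V=1$, then $M=0$, so assume $V<1$.

Let $G_n$ be the probability that $V(\tilde p_1)>y$, given the first $n$ requests of column 1. Whenever all other sampled values are at most $y$, column 1 independently exceeds $y$ with probability $G_n$, and is then recommended. As in [8], [15], this geometric waiting time gives
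$$\mathbb EM\le\sum_{n=N,2N,\dots}\mathbb E\min\{T,1/G_n-1\}.$$

Let $k\sim\mathrm{Bin}(n,V)$ count the requests in $S^*$. Some cache contains at least $\max\{k,1\}$ of the requests. By (B1),
$$G_n\ge g(k):=\Pr\{\mathrm{Bin}(n-1,y)\le\max\{k,1\}-1\}.$$

If $k>ny$, then $g(k)\ge1/e$ by (B3). Splitting at $k=n(V-\epsilon/2)$, Hoeffding's inequality and (B2) bound the contribution of this range by $2e\cdot e^{-n\epsilon^2/2}$.

For $k\le ny$, let $X\sim\mathrm{Bin}(n,y)$ and $U(k)=\Pr\{X\le k\}$. We have $g(0)\ge U(0)$. For $1\le k\le ny$, the mass function of $X$ is nondecreasing on $\{0,\dots,k\}$, so
$$g(k)=\frac{\mathbb E[X\mathbf 1\{X\le k\}]}{ny}\ge\frac{k}{2ny}U(k).$$
The likelihood ratio of $\mathrm{Bin}(n,V)$ to $\mathrm{Bin}(n,y)$ at $k$ is
$$e^{-n\,\mathrm{kl}(y,V)-\lambda(ny-k)},\qquad\lambda=\ln\frac{V(1-y)}{y(1-V)},$$
and $\lambda y\ge y\ln(V/y)\ge2\epsilon/3$. Separating $k\ge ny/2$ from $k<ny/2$, this range contributes at most
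$$\big(4e^{-2n\epsilon^2}+2ne^{-n\epsilon/3}\big)\,\mathbb E\min\{T,1/U(X)\}.$$

Since $\Pr\{U(X)\le u\}\le u$ and $U(X)\ge(1-y)^n$, the last expectation is at most $1+\ln\min\{T,(1-y)^{-n}\}$. Summing over multiples of $N$ gives both parts of (5).

*Step 2: the finite-time bound.* Assume $K\le T$. Let $\|z\|_{(c)}=\max_{|S|=c}|z(S)|\le\sqrt c\,\|z\|_2$. With $n$ samples, we claim that
$$\Pr\big\{\|\hat p-p\|_{(c)}\ge\sqrt{c/n}+x\big\}\le e^{-2nx^2},$$
$$\Pr\big\{\|\tilde p-\hat p\|_{(c)}\ge\sqrt{c/n}+x\ \big|\ \hat p\big\}\le e^{-nx^2/8}.$$
Both norms have mean at most $\sqrt{c/n}$, by their coordinate variances. The first bound is then McDiarmid's inequality.

For the second, represent $\tilde p(i)$ as the sum of $2n\hat p(i)$ squared coordinates of a uniform point on the unit sphere of $\mathbb R^{2n}$. The norm is a 2-Lipschitz function of that point. An $\alpha$-Lipschitz function on the unit sphere of $\mathbb R^d$ exceeds its mean by $x$ with probability at most $e^{-(d-2)x^2/(2\alpha^2)}$ [17]. This covers $n\ge2$, and $n=1$ is trivial.

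Consequently, with probability at least $1-2/T$, all columns in all slots after initialization satisfy
$$\|\tilde p_j-p_j\|_{(c)}\le C\sqrt{(c+\ln T)/n_j}.$$
On this event, the second sum in (4) is at most $K+C\sqrt{KT(c+\ln T)/N}$. Also, $V(\tilde p_j)>V^*-\Delta_j/3$ forces $n_j\le C(c+\ln T)/\Delta_j^2$. Using (5) with $\epsilon=\Delta_j/3$, we obtain
$$\mathbb ET_j\le C+\frac{C(c+\ln T)}{N\Delta_j^2}.\tag{6}$$
Splitting the gaps at $\sqrt{K(c+\ln T)/(NT)}$ proves the finite-time bound.

*Step 3: the second sum in (4) has bounded expectation.* Fix $j$, an optimal cache $S_j$ for it, and a cache $S$ with $p_j(S)=V_j-4b<V_j$. Put $x=V_j-2b$ and $\varepsilon_n=e^{-2nb^2}$. Call the column typical if $\|\hat p_{j,n}-p_j\|_{(c)}\le b$ and $\varepsilon_n\le1/2$. By (B2), the events $\tilde p_j(S)\ge x$ and $\tilde p_j(S_j)\le x$ then each have probability at most $\varepsilon_n$.

Condition on such a history and on the largest sampled value $Y$ of the other columns.

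- If $Y\le x$, the pair $(S,j)$ is chosen with probability at most $2\varepsilon_n$, and $j$ is chosen with probability at least $1/2$.
- If $Y>x$, then (B4) gives $\Pr\{\tilde p_j(S)\ge Y\}\le2\varepsilon_n\Pr\{\tilde p_j(S_j)>Y\}$. This is immediate if either variable is constant.

In both cases, $(S,j)$ is at most $4\varepsilon_n$ times as likely as $j$. Every recommendation of $j$ increases $n$. Thus $(S,j)$ is chosen at most $1+\sum_n(4\varepsilon_n+\Pr\{\text{atypical at }n\})<\infty$ times in expectation.

*Step 4: the constant.* Take $\epsilon<\Delta_j/3$ and $y=V^*-\epsilon$. The probabilities of $V(\hat p_{j,n})>V_j+\epsilon$ are summable in $n$. Outside those events, (B2) gives
$$\Pr\{V(\tilde p_j)>y\mid\hat p_{j,n}\}\le\tbinom Fc\,e^{-n\,\mathrm{kl}(V_j+\epsilon,y)} .$$
This is at most $1/T$ once $n\ge\ln\big(T\binom Fc\big)/\mathrm{kl}(V_j+\epsilon,y)$. Together with (5),
$$\mathbb ET_j\le\frac{\ln T}{N\,\mathrm{kl}(V_j+\epsilon,V^*-\epsilon)}+\mathcal O(1).$$
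Letting $\epsilon\downarrow0$ gives the upper limit.

By [16], every policy with subpolynomial regret on all instances satisfies
$$\liminf_T\frac{\mathbb ET_j}{\ln T}\ge\frac1{N\inf\{\mathrm{KL}(p_j,q):V(q)>V^*\}}.$$
If $V^*<1$, rescale $p_j$ on $S_j$ and on its complement so that $q(S_j)\downarrow V^*$. This bounds the infimum by $\mathrm{kl}(V_j,V^*)$. If $V^*=1$, the claimed constant is zero. ∎

## Appendix D: Proof of Theorem III.4

With raw counts, recommending column 1 after initialization costs nothing. Hence (6) gives regret $\mathcal O(F\ln T)=\mathcal O(\ln^2T)$.

Now add the prior. With probability $2/3$, at least half of the first $n$ requests of column 2 are for file 1, for every $n$. Fix such a sequence. We bound from below the probability that column 2 is chosen in every slot after initialization.

While the other columns have one sample each, (B1) shows that one of their coordinates reaches $x$ with probability at most $F^3e^{-(F-1)x}$. Let $n$ be the sample size of column 2.

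For $n\le80\ln F$, take $x=4\ln F/(F-1)$. Then $\Pr\{\tilde p_2(1)>x\}\ge(1-x)^{n+F}$, so column 2 wins with probability at least $F^{-5}$ for large $F$.

For $n>80\ln F$, take $x=n/(4(n+F))$. The mean of $\tilde p_2(1)$ is at least $2x$. By (B2), column 2 loses with probability at most
$$e^{-n/16}+F^3e^{-(F-1)x}\le2F^3e^{-\min\{n,F\}/16}.$$
These bounds sum to $o(1)$ over $80\ln F<n\le T$.

Thus column 2 always wins with probability $e^{-\mathcal O(\ln^2F)}=T^{-o(1)}$, at a cost of at least $1/4$ per slot. ∎

## Appendix E: Proof of Theorem IV.1

*Upper bound.* For $j\in R^*$, let $M_j(n)$ count the requests outside $S^*$ among the first $n$, and let $\eta_j=1-p_j(S^*)$. Fix the sample sizes $n_j$.

The columns with $n_j\le c/r$ have missed at most $c$ files in total. Cache those files and evict equally many files of $S^*$, choosing those of least total empirical mass. Evictions cost at most $r/c$ each on average. Therefore
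$$\max_S\sum_{j\in R^*}\hat p_{j,n_j}(S)\ge r-\sum_{j\in R^*}\frac{M_j(n_j)}{\max\{n_j,c/r\}}.$$
Since $M_j$ is nondecreasing,
$$D\le\sum_{j\in R^*}\sup_{n\ge m}\big(M_j(n)/n-\eta_j\big).$$
By Doob's inequality, each term has mean at most $1/\sqrt m$. Theorem III.1 then bounds $L_{\rm P}$.

*Lower bound: the instances.* Let $a=\lceil r/2\rceil$, $k=r-a\ge r/3$ and $n_0=200m$. Then $c/n_0\le r/100$. Choose a multiple $n_1$ of $N$ with $1000n_0\le n_1\le Cm$, large enough that a simple random walk is negative throughout $[n_1,2n_1]$ with probability at least $1/5$. This is possible because that probability tends to $1/4$. Put $\Delta=1/(32\sqrt{n_1})$.

There are $a$ *anchor* columns, each uniform on $[c]$, and $K'$ further columns. Among the latter, those in a set $J$ with $|J|\le k$ are *planted* and request file 1 with probability $1/2+\Delta$. The rest are *ordinary* and request it with probability $1/2$. Each non-anchor column spreads its remaining mass uniformly over its own $Q$ private files.

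Let $\mathcal E$ be the event that all of the following hold.

1. Every anchor with at least $n_2$ samples gives each file of $[c]$ frequency at least $1/(2c)$.
2. At least $r$ ordinary columns are *steady*: their frequency of file 1 always exceeds $1/2-1/(4n_1)$.
3. At every sample size $n$, each private file has frequency at most $1/\min\{n,n_1\}$.

Choosing $n_2$, then $K'$, then $Q$ large gives $\Pr\{\mathcal E^c\}\le1/50$ for every $J$. Item 1 follows from the strong law. For item 2, ordinary columns are independently steady with positive probability. For item 3, repeats among the first $Q^{1/3}$ requests are unlikely, and Doob's inequality controls $\|\hat p_{j,n}-p_j\|_2$ afterwards.

*Many columns are abandoned.* Call a non-anchor column *weak* if $n_j\in[n_1,2n_1]$ and $\hat p_j(1)<1/2$. By integrality, it then has $\hat p_j(1)\le1/2-1/(4n_1)$. Call a non-anchor column *inflated* if $n_j<n_0$ or $\hat p_j(1)>0.6$.

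We claim that on $\mathcal E$, a chosen list containing a weak column $j$ also contains either an anchor with fewer than $n_2$ samples or at least $r/10$ inflated columns.

Suppose it has no such anchor and has $b$ inflated columns. Its empirical value is at least that of all anchors together with $k$ steady columns, hence at least $a+0.49k\ge0.745r$.

- If file 1 is not cached, the value is at most $a+b+c/n_0$. Thus $b\ge r/10$.
- If file 1 is cached, so is a private file of $j$. Otherwise, replacing $j$ by a steady column outside the list would increase the value. Some file of $[c]$ is therefore uncached. If the list has $a'$ anchors, optimality of the cache requires $a'/(2c)\le1/n_1$, so $a'\le r/50$. The value is at most $a'+b+0.6r+c/n_0$, and again $b\ge r/10$.

This proves the claim. By Hoeffding's inequality, a column is recommended while inflated at most
$$n_0/N+\sum_{s\ge1}e^{-sN/200}\le2n_0/N$$
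times in expectation after initialization. The expected number of recommendations of weak columns on $\mathcal E$ is therefore at most $r^2n_2+20K'n_0/N$.

Call a column *abandoned* if it never receives more than $2n_1$ samples. With probability at least $1/5$, an ordinary column is weak at every sample size in $[n_1,2n_1]$. Such a column is either abandoned or recommended at least $n_1/N$ times while weak. The expected number of abandoned ordinary columns is thus at least
$$\frac{K'-k}5-\frac{K'}{50}-r^2n_2-\frac{20K'n_0}{n_1}\ge\frac{K'}8\tag{7}$$
for large $K'$.

*Planting.* Choose $J$ uniformly among sets of size $k$, and $j$ uniformly in $J$. In the instance with planted set $J\setminus\{j\}$, column $j$ is a uniformly chosen ordinary column. By (7), it is abandoned with probability at least $1/8$.

That event depends on the requests of $j$ only through the first $2n_1$. By Pinsker's inequality, planting $j$ changes its probability by at most $2\Delta\sqrt{n_1}=1/16$. Hence, for some $J$, at least $k/16$ planted columns are abandoned in expectation.

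A list that omits $h$ planted columns has regret at least $h\Delta-c/Q$. For large $Q$, this gives $\ell(\mathbf P)\ge\Delta/96\ge1/(C\sqrt m)$. ∎

## Appendix F: Proof of Theorem IV.2

*Part (a).* Every column receives at least $n_*$ samples. This is clear if $n_*=N$. Otherwise, under least-sampled-first, sample sizes differ by at most $N$ until all reach $n_*\le c/r$. Indeed, during that period the observed files of the least-sampled list fit in the cache, so that list has the maximal value $r$.

Let $I$ be the random set of columns recommended infinitely often, and let $W_I=\max_{S,\,R\subseteq I}W(S,R)$. For $j\in I$, the conditional mean of $\|\tilde p_j-p_j\|_1$ tends to zero. By the martingale strong law, so does its time average. Eventually $R_t\subseteq I$, and then
$$W(S_t,R_t)\ge W_I-2\sum_{j\in I}\|\tilde p_j-p_j\|_1 .$$
It follows that $r\,\ell(\mathbf P)\le\mathbb E[W^*-W_I]$.

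For $j\notin I$, choose a file $z_j$ among its first $n_*$ requests, taking it in $S^*$ if possible. Define a matrix $\mathbf Q$ with columns $p_j$ for $j\in I$ and $\delta_{z_j}$ for $j\notin I$.

Almost surely, the optimal value of $\mathbf Q$ is at most $W_I$. Otherwise, every sample near enough to $\mathbf Q$ would select a column outside $I$. The counts outside $I$ are eventually constant and the samples inside $I$ concentrate, so such samples have conditional probability bounded away from zero. By the conditional Borel–Cantelli lemma they occur infinitely often, a contradiction.

Let $\mathcal B=\{j\in R^*\setminus I:z_j\notin S^*\}$, $b=|\mathcal B|$ and $\eta_j=1-p_j(S^*)$. Evaluating $(S^*,R^*)$ under $\mathbf Q$ gives $W^*-W_I\le\sum_{j\in\mathcal B}(1-\eta_j)$.

If $r\le c$, we may instead evict the $b$ lightest files of $S^*$ and cache $z_j$ for every $j\in\mathcal B$. This costs at most $b(r-b)/c$ and gains at least $b$. In either case,
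$$W^*-W_I\le\sum_{j\in\mathcal B}(\theta-\eta_j).$$
Finally, $\Pr\{j\in\mathcal B\}\le\eta_j^{n_*}$, and $\eta^{n_*}(\theta-\eta)_+\le\theta^{n_*+1}/4$. This proves (a).

*Part (b): the instance.* Let $A=C_0(cK)^2$ for a large absolute integer $C_0$. Put $\eta=A^{-8}$, $x_0=A^{-6}$, $y=c+1$ and $z=c+2$. Let $u$ be uniform on $[c]$. The PTM consists of

- $r-1$ *anchors*, equal to $u$;
- $K-r$ *decoys*, equal to $(1-2\eta)u+2\eta\delta_y$;
- one *target*, equal to $(1-\eta)u+\eta\delta_z$.

Here $W^*\ge r-\eta$. Every list without the target contains a decoy, so it has value at most $r-2\eta$.

First replace the target by $\delta_z$. Let $\mathcal E$ be the event that every other column satisfies the following.

1. Its first $c$ requests are the files of $[c]$, in some order.
2. For every $n\ge c$, each file of $[c]$ has count at least $n/A$.
3. For every $n$, file $y$ has count at most $nA^{-7}$.

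Item 1 has probability at least $((1-2\eta)^cc!/c^c)^K\ge e^{-2cK}$. Given item 1, Chernoff's bound shows that item 2 fails with probability at most $cK\sum_{n>A}e^{-n/(32c)}$. Doob's inequality shows that item 3 fails with probability at most $2K/A$. Hence $\Pr\{\mathcal E\}\ge e^{-2cK}/2$. Fix request sequences in $\mathcal E$.

*When the target can be chosen.* Call a slot after initialization *early* if its list contains a non-target column with fewer than $c$ samples. There are at most $cK/N$ early slots.

Let $Y$ be the minimum of $\tilde p_j(y)$ over the decoys. Call a slot *exceptional* if $Y>x_0$, or if $\tilde p_j(i)\le Y$ for some $i\in[c]$ and some non-target column with $n_j\ge c$.

Consider a slot that is neither early nor exceptional. The anchors and a decoy attaining $Y$ have sampled value $r-Y$ with cache $[c]$. Since $r\ge2$, the chosen list contains a non-target column, so omitting any file of $[c]$ loses more than $Y$. The cache is therefore $[c]$, and the target is not chosen. If also $Y>0$, the list consists of all anchors and one decoy attaining $Y$. Call such a slot *regular*.

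*Exceptional slots are unlikely.* Almost surely, none occurs while $Y=0$. So consider only slots in which every decoy has already requested $y$. By item 3, each decoy then has at least $A^7$ samples. Up to and including the first exceptional slot, all but at most $A$ of these slots are regular.

For a non-target column with $n\ge c$ samples and $i\in[c]$, item 2 and (B1) give
$$\Pr\{\tilde p_j(i)\le x_0\}\le\varepsilon_n:=(eAx_0)^{\lceil n/A\rceil}.$$
Here $\varepsilon_n\le eA^{-5}$ and $\sum_n\varepsilon_n\le2eA^{-4}$. For a decoy, item 3 and (B2) give $\Pr\{\tilde p_j(y)>x_0\}\le e^{-nx_0/8}\le1/2$.

We sum the conditional probabilities of the three possible causes up to the first exceptional slot.

- *$Y>x_0$.* After $s$ regular slots, some decoy has at least $A^7+s/K$ samples. The total is at most $e^{-A/8}(A+1+8KA^6)$.
- *An anchor has $\tilde p_j(i)\le x_0$.* Its sample size increases in every regular slot. The total is at most $3eA^{-4}$ for each pair $(i,j)$.
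- *A decoy has $\tilde p_j(i)\le Y\le x_0$.* Let $Y'$ be the minimum of $\tilde p_{j'}(y)$ over the other decoys, or $1$ if there are none. Given the history, $Y'$ is independent of $\tilde p_j$. The count of $i$ exceeds that of $y$, so (B4) gives
$$\Pr\{\tilde p_j(i)\le\min\{x_0,Y'\}\}\le2\varepsilon_{n_j}\Pr\{\tilde p_j(y)<Y'\}.$$
In a regular slot, $\tilde p_j(y)<Y'$ implies that $j$ is recommended and $n_j$ increases. The expected total is therefore at most $6eA^{-4}$ for each pair $(i,j)$.

For large $C_0$, these bounds sum to at most $1/2$. Thus, with probability at least $e^{-2cK}/4$, the modified target receives at most $cK+N$ samples in total.

In the original instance, the target's first $cK+N$ requests all equal $z$ with probability $\eta^{cK+N}$. This is independent of the run on the modified instance. When both events occur, the two runs coincide, and every slot after the target's last recommendation costs at least $\eta$. Hence
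$$\ell(\mathbf P)\ge\frac{\eta^{cK+N+1}e^{-2cK}}{4r}\ge(cK)^{-C(cK+N)}.$$
The last assertion of the theorem follows from (a) and from (b) with $K=r+1$. ∎
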